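# Do Small Graph Neural Networks Need More Layers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) with $r$ layers, chosen for the order $n$ of its input graphs, can compute every query determined by $r$ rounds of colour refinement. This well-known fact ignores the size of the network. Grohe and Rosenbluth showed that targeted messages, which add no distinguishing power, also add nothing at polynomial size and bounded depth. One may hope for a general principle: if a query is easy to compute and a bounded number of layers suffices for it, then a bounded number of layers suffices at polynomial size.

We refute this principle under the Learning with Errors (LWE) assumption, and we determine the trade-off that replaces it. Unconditionally, every such query has GNNs with $L$ layers and size $2^{n^{O(1/L)}}$ for every large constant $L$. It also has GNNs of polynomial size with $O(\log n/\log\log n)$ layers. Under subexponential LWE, both bounds are optimal, even with targeted messages. The hard query is in uniform $\mathsf{TC}^0$ and is determined by four rounds of colour refinement.

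## 1 Introduction

There are two familiar reasons why a small GNN may fail to compute a query: the query may be computationally hard, or it may depend on information that message passing does not deliver. This paper identifies a third reason and measures its effect.

### Graph Neural Networks

We work in the non-uniform setting of Grohe and Rosenbluth [8], with one network for each order $n$ of the input graph. In a *1-GNN* a message depends on the state of its sender. In a *2-GNN* it may also depend on the state of its recipient. A *layer* is one round of message passing, and the feedforward networks inside a layer may have any depth.

Call a unary query *$r$-local* if its value at a vertex is determined by $n$ and the colour of that vertex after $r$ rounds of colour refinement. When size is unrestricted, these are exactly the queries computable with $r$ layers, by either kind of GNN [15, 23]. It is much less obvious that the two kinds remain equivalent at polynomial size and bounded depth. This is one of the main results of [8]. Its proof is specific to targeted messages, which leaves the general question open:

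> *If a query has polynomial-size circuits, and GNNs with a bounded number of layers compute it, how many layers do GNNs of polynomial size need?*

If the answer were a constant, then circuit complexity and colour refinement together would explain everything that such networks cannot do. Our results show that, under standard lattice assumptions, the worst-case answer is $\Theta(\log n/\log\log n)$.

**Theorem 1.1.**

1. *Let $r$ be a constant, and let $\mathcal Q$ be an $r$-local query with polynomial-size circuits. For every sufficiently large constant $L$, the query is computable by 1-GNNs with $L$ layers and size $2^{n^{O(1/L)}}$. It is also computable by 1-GNNs of polynomial size with $O(\log n/\log\log n)$ layers* (Theorem 4.4).
2. *There is a $4$-local query $\mathcal Q^*$ in uniform $\mathsf{TC}^0$ that, under the LWE assumption, is not computable by 2-GNNs of polynomial size with a bounded number of layers* (Lemma 5.3, Theorem 5.5).
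3. *Under the subexponential LWE assumption, 2-GNNs for $\mathcal Q^*$ with $L$ layers need size $2^{n^{\Omega(1/L)}}$, and those of polynomial size need $\Omega(\log n/\log\log n)$ layers, for infinitely many $n$* (Theorem 5.5).

The trade-off has the same form as the one for parity in bounded-depth Boolean circuits [9]. The lower bounds are conditional. An unconditional proof would separate P from NP (Remark 4.5).

### Logic

Polynomial-size bounded-depth GNNs are characterised by the guarded fragment $\mathsf{GFO{+}C}_{\rm nu}$ of first-order logic with counting and built-in relations [7]. By [8], they are also characterised by the modal fragment $\mathsf{MFO{+}C}_{\rm nu}$. Both fragments lie inside the two-variable logic $\mathsf{FO^2{+}C}_{\rm nu}$. The $r$-local queries are those defined, order by order, by formulas of quantifier rank $r$ in graded modal logic $\mathsf{MC}$.

A tempting explanation of the equivalence in [8] is that the modal fragment already contains every local query of the two-variable logic. This explanation fails.

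**Theorem 1.2.** *Under the LWE assumption, there is a query that is expressible in $\mathsf{FO^2{+}C}$ and non-uniformly expressible by $\mathsf{MC}$-formulas of quantifier rank $4$, but is not expressible in $\mathsf{GFO{+}C}_{\rm nu}$.*

**Example 1.3.** The following observations show how lattices enter.

1. To evaluate an $r$-local query, a vertex can construct any graph in which its own colour occurs and run the circuit on that graph. The graph must have order $n$, so unfolding the colour into a tree will not do.
2. Suppose that all vertices within distance $3$ of $v$ have degree at least $n/2$. Then the component of $v$ has radius at most $2$. The vertex soon learns which colours occur there, but not how often. Counting the edges between two colour classes from both ends gives a linear equation in the class sizes. Thus constructing the graph requires a small integer solution of a linear system.
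3. Further layers reveal more about the class sizes. We show that a solution in $m$ unknowns can stay hidden for $L$ layers in a graph of order $(mL)^{O(L)}$. Conversely, after $L$ layers the problem can always be reduced to $n^{O(1/L)}$ unknowns.

The closest earlier result is due to Rosenbluth and Grohe [19]. Building on Otto [16], they reconstruct a graph in polynomial time from the colour of a vertex after $2n$ rounds. For $r$-local queries with constant $r$, we reduce the number of rounds to $O(\log n/\log\log n)$. When the multiplicities of all colours are given, reconstruction reduces to degree sequences; see Bordenave and Coste [3]. Very small GNNs can *distinguish* what colour refinement distinguishes [1], but this does not let them evaluate a given query on the colours. The communication arguments of Loukas [13] yield polynomial lower bounds. The lack of techniques against polynomial-size GNNs, other than colour refinement, is pointed out in [8].

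We also borrow two ideas from anonymous distributed computing. Colour classes that do not split reveal ratios of class sizes (see [22]), and small diameter can force the number of classes to grow geometrically [10]. Graphs of small diameter on which refinement is slow appear in [4].

After the preliminaries, Section 3 gives the reconstruction algorithm, and Section 4 turns it into a GNN. The lower bounds are proved in Section 5. Two routine proofs are deferred to the appendix.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are to base $2$.

### 2.1 Graphs, Colours and Queries

Graphs are finite, simple and undirected, with a fixed finite set of vertex labels. A *query* assigns a set $\mathcal Q(G)\subseteq V(G)$ to each graph $G$, invariantly under isomorphisms. A circuit for $\mathcal Q$ receives the adjacency matrix, the labels and a vertex.

The *$0$-colour* $\chi_0(v)$ consists of the labels of $v$, and
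$$\chi_{t+1}(v)=\big(\chi_t(v),\{\!\{\chi_t(w)\mid w\in N(v)\}\!\}\big).$$
For a $(t+1)$-colour $c$ and a $t$-colour $a$, let $d(c,a)$ be the multiplicity of $a$ in the multiset of $c$. For $t'\le t$, the colour $\chi_t(v)$ determines its *truncation* $\chi_{t'}(v)$, and we say that it *refines* this truncation. The $t$-colour of $v$ depends only on the subgraph induced by the ball of radius $t$ around $v$. A *model* of a colour is a graph in which it occurs.

A query $\mathcal Q$ is *$r$-local* if, for graphs $G,H$ of the same order and vertices $v\in V(G)$, $w\in V(H)$ of the same $r$-colour, we have $v\in\mathcal Q(G)\iff w\in\mathcal Q(H)$. We always assume $r\ge1$.

Colours are stored in the usual compressed form [19, 20]. The *$L$-view* of $(G,v)$ lists, for each $t\le L$, the $t$-colours of the vertices within distance $L-t$ of $v$. Each $(t+1)$-colour $c$ is given by its truncation and the numbers $d(c,a)$, with reference to the list of $t$-colours. The lists are sorted lexicographically.

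The view carries the same information as $\chi_L(v)$ and has size polynomial in $|G|$ and $L$. The $(L+1)$-view of $v$ can be computed in polynomial time from its $L$-view and the multiset of its neighbours' $L$-views, by merging the lists level by level.

### 2.2 Degree Sequences

Let $U,U'$ be finite sets that are disjoint or equal, and let $d:U\cup U'\to\mathbb N$. A *realisation* of $d$ is a simple graph on $U\cup U'$ with degrees $d$ in which every edge joins $U$ to $U'$. We write $d(S)=\sum_{u\in S}d(u)$. A *threshold set* in $U$ has the form $\{u\in U\mid d(u)\ge i\}$.

**Lemma 2.1** ([5, 6, 21]). *A realisation exists if and only if $d(U)=d(U')$, this number is even when $U=U'$, and*
$$d(S)-d(U'\setminus T)+|S\cap T|\le|S||T| \tag{2.A}$$
*for all threshold sets $S\subseteq U$ and $T\subseteq U'$, where we require $S\subseteq T$ when $U=U'$. A realisation can then be found in polynomial time.*

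*In any realisation, the left side of (2.A) is at most the number of pairs in $S\times T$ that are equal or adjacent.*

**Lemma 2.2.** *Suppose that $|U|,|U'|\ge10$ and $d(U)=d(U')$, and that this number is even when $U=U'$. If $d(u)/|U'|$ and $d(u')/|U|$ lie in $[0.6,0.7]$ for all $u\in U$ and $u'\in U'$, then $d$ has a realisation.*

### 2.3 Learning with Errors

For a dimension $k$ and a prime $q$, put $\ell=3k^2$. Choose $A\in\mathbb Z_q^{k\times\ell}$ and $\boldsymbol s\in\mathbb Z_q^k$ uniformly. Let $\boldsymbol\eta\in\mathbb Z^\ell$ have independent rounded Gaussian entries with mean $0$ and standard deviation $\sqrt k$. The only property of the noise that we use is that $\|\boldsymbol\eta\|_\infty\le k$ with probability $1-o(1)$.

A circuit family *breaks LWE* for primes $q(k)\ge k^2$ if, for all large $k$, it distinguishes $(A,A^\top\boldsymbol s+\boldsymbol\eta)$ from a uniform pair $(A,\boldsymbol b)$ with advantage at least $1/2$. We use two standard assumptions [17, 18].

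- *LWE assumption.* No family of polynomial size breaks LWE for a polynomially bounded sequence $q(k)$.
- *Subexponential LWE assumption.* For some $\varepsilon\in(0,1)$, no family of size $2^{k^\varepsilon}$ breaks LWE for a sequence with $q(k)\le2^{k^\varepsilon}$ for large $k$.

## 3 Reconstruction from a Single Colour

**Theorem 3.1.** *Let $r,j\ge1$, $n\ge3$ and $\beta=\lceil n^{1/j}\rceil$. Given these numbers and the $42r^2j$-view of a pair $(G,v)$ with $|G|\le n$, one can construct a model of $\chi_r(v)$ of order $n$ in time $(nrj)^{O(1)}(\beta\log n)^{O(\beta)}$.*

Isolated vertices can be added freely, so it suffices to find a model of order at most $n$. We first dispose of the case where there is a lot of room.

### 3.1 Reduction to Small Diameter

**Lemma 3.2.** *From the $r$-view of $(G,v)$ one can construct, in time polynomial in $|G|$ and $r$, a model of $\chi_r(v)$ of order at most $(r+1)|F|$ for every model $F$ of $\chi_r(v)$.*

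*Proof.* We build levels $V_0,\dots,V_r$, with edges only between consecutive levels. Each vertex of $V_i$ has a prescribed $(r-i)$-colour and carries its labels. The level $V_0$ consists of one vertex with prescribed colour $\chi_r(v)$.

We maintain the following invariant for $i<r$. If $u\in V_i$ has prescribed colour $c$, then for each $(r-i-1)$-colour $a$, it has at most $d(c,a)$ neighbours in $V_{i-1}$ whose prescribed colour refines $a$. The number still missing is the *demand* of $u$ for $a$.

For each such $a$, put $y$ vertices with prescribed colour $a$ into $V_{i+1}$, where $y\ge0$ is least such that:

- (i) no vertex of $V_i$ has a demand for $a$ larger than $y$;
- (ii) if $i+1<r$, then for each $(r-i-2)$-colour $e$, the vertices of $V_i$ whose prescribed colour refines $e$ have total demand at most $y\cdot d(a,e)$ for $a$.

For each group in (ii), serve its vertices one after another, running through the $y$ new vertices cyclically. If $i+1=r$, treat $V_i$ as a single group. Condition (i) prevents parallel edges, and (ii) preserves the invariant.

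Let $f(c)$ be the number of vertices of colour $c$ in $F$. Assume inductively that each $c$ is prescribed at most $f(c)$ times in $V_i$. Then $y=f(a)$ satisfies (i), because $d(c,a)\le f(a)$ whenever $c$ occurs in $F$. It also satisfies (ii), because counting adjacent pairs in $F$ gives
$$\sum_{c\text{ refines }e}f(c)\,d(c,a)=f(a)\,d(a,e).$$
Hence the least $y$ exists and is at most $f(a)$. Every level therefore has at most $|F|$ vertices.

All demands are met. By induction on $t$, the actual $t$-colour of each vertex in $V_0\cup\dots\cup V_{r-t}$ is the truncation of its prescribed colour. For $t=r$ this shows that we have a model. ∎

**Lemma 3.3.** *Suppose that $|G|\le n$ and that every model of $\chi_r(v)$ has more than $n/(r+1)$ vertices. Then $G$ has an induced subgraph $G'$ of diameter at most $5r^2$ in which $v$ keeps its $r$-colour. The $t$-view of $(G',v)$ is computable in polynomial time from the $(t+2r)$-view of $(G,v)$.*

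*Proof.* Let $U$ be the union of the balls of radius $r$ around the vertices of colour $\chi_r(v)$. Let $G'$ be the component of $v$ in $G[U]$. Each of these balls induces a model of $\chi_r(v)$ of diameter at most $2r$.

If $G'$ had diameter at least $r(4r+1)$, it would contain $r+1$ vertices at pairwise distance more than $4r$ in $G'$. Choose one ball containing each of them. These balls are disjoint and together have more than $n$ vertices, which is impossible.

Membership in $U$ is determined by the $2r$-colour. By induction on $t$, the $t$-colour of a vertex in $G[U]$ is therefore determined by its $(t+2r)$-colour in $G$: at each step we discard the neighbours outside $U$. This computation can be done on the lists of the view. ∎

### 3.2 Censuses

A *census* for $G$ assigns a positive integer $h(c)$ to each $r$-colour $c$ occurring in $G$. The *true census* $g$ records the actual class sizes. For a set $S$ of colours, let $h(S)=\sum_{c\in S}h(c)$.

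A *critical pair* consists of $(r-1)$-colours $a,a'$ and two sets of $r$-colours of the form
$$S=\{c\text{ refining }a\mid d(c,a')\ge i\},\qquad T=\{c\text{ refining }a'\mid d(c,a)\ge i'\},$$
with $S\subseteq T$ if $a=a'$. There are polynomially many critical pairs. We also regard $S$ and $T$ as sets of vertices of $G$, so that $|S|=g(S)$. Define two linear functions of $h$:
$$e_h(a,a')=\sum_{c\text{ refines }a}h(c)\,d(c,a'),$$
$$\Lambda_h(S,T)=\sum_{c\in S}h(c)\,d(c,a')-\sum_{\substack{c\text{ refines }a'\\ c\notin T}}h(c)\,d(c,a)+h(S\cap T).$$

**Lemma 3.4.** *Suppose that a census $h$ of total at most $n$ satisfies:*

- (C1) *$e_h(a,a')=e_h(a',a)$ for all $a,a'$;*
- (C2) *$e_h(a,a)$ is even for all $a$;*
- (C3) *$\Lambda_h(S,T)\le h(S)h(T)$ for all critical pairs.*

*Then a graph with exactly $h(c)$ vertices of each $r$-colour $c$ can be constructed in polynomial time. The true census satisfies these conditions, and $\Lambda_g(S,T)$ is at most the number of equal or adjacent pairs in $S\times T$.*

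*Proof.* Take $h(c)$ vertices with prescribed colour $c$, labelled accordingly. For each unordered pair $\{a,a'\}$, allowing $a=a'$, apply Lemma 2.1 to the vertices whose prescribed colours refine $a$ and $a'$, with degrees $d(c,a')$ and $d(c,a)$ respectively. Take the union of these realisations. By induction on $t\le r$, the $t$-colour of each vertex is the truncation of its prescribed colour. The assertions about $g$ follow by applying Lemma 2.1 to the corresponding subgraphs of $G$. ∎

### 3.3 Proof of Theorem 3.1

The obstacle in Lemma 3.4 is the quadratic condition (C3). We show that if it is almost tight, then the true census can be recovered quickly. Otherwise it can be replaced by a linear condition.

*Proof of Theorem 3.1.* If Lemma 3.2 gives a graph of order at most $n$, we are done. Otherwise Lemma 3.3 applies, and we replace $G$ by $G'$. Put
$$D=5r^2,\qquad L_0=r+1+3j(2D+1).$$
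Since $L_0+D+2r\le42r^2j$, we obtain the complete lists of $t$-colours of $G$ for all $t\le L_0$. The class sizes remain unknown.

Call a function $f:V(G)\to\mathbb Q$ *$t$-known* if it is constant on the $t$-colour classes and we have computed its values. Let $J$ be the adjacency matrix of $G$ plus the identity. If $f$ is $t$-known and $t<L_0$, then $Jf$ is $(t+1)$-known.

The matrix $J^D$ is symmetric with positive entries. For a nonempty union $X$ of $t$-colour classes, define
$$\tau_Xf=1_X\cdot J^D\!\left(\frac{f}{J^D1_X}\right),$$
where the product and quotient are pointwise. The map $\tau_X$ is linear and preserves nonnegativity. Its values are supported on $X$, and symmetry gives
$$\sum_u(\tau_Xf)(u)=\Big\langle J^D1_X,\frac f{J^D1_X}\Big\rangle=\sum_uf(u). \tag{3.A}$$
If $f$ is $t$-known, then $\tau_Xf$ is $(t+2D)$-known. The matrix of $\tau_X$ has a common denominator of polynomial length, so all numbers below have polynomial length.

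Let $\epsilon=1/(4\beta)$. Call a critical pair *dense* if more than $(1-2\epsilon)|S||T|$ pairs in $S\times T$ are equal or adjacent. We give two procedures that generate candidates for a census. The algorithm runs both and tests each candidate against Lemma 3.4.

*Case 1: some critical pair $(S,T)$ is dense.*

We try all critical pairs, so we may assume that we have this one. Let $\Delta$ be the maximum of $J1_S$ on $T$, and let $X\subseteq T$ be the set where it is attained. Then $X$ is a union of $(r+1)$-colour classes, and $\Delta>(1-2\epsilon)|S|$. Define
$$\Pi f=\frac1\Delta\,1_S\cdot J\tau_Xf.$$
Each column of $\Pi$ is a probability vector supported on $S$ with entries at most $1/\Delta$. Its $\ell_1$-distance from $1_S/\Delta$ is therefore $|S|/\Delta-1\le1/\beta$. It follows that
$$\|\Pi f\|_1\le\|f\|_1/\beta\qquad\text{whenever }\sum_uf(u)=0.$$

For an $r$-colour $c$, put $\alpha_c=g(c)/|G|$. Apply this inequality $3j$ times to $1_c-\alpha_c\boldsymbol 1$, which has sum zero and norm at most $n$. We get
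$$\big\|\Pi^{3j}1_c-\alpha_c\Pi^{3j}\boldsymbol 1\big\|_\infty\le n\beta^{-3j}\le n^{-2}.$$
Both $\Pi^{3j}1_c$ and $\Pi^{3j}\boldsymbol 1$ are $L_0$-known. The latter has sum $|G|$, so it is at least $1$ on some colour class. There, the quotient of the two functions is within $n^{-2}$ of $\alpha_c$. For each $n'\le n$, multiply these quotients by $n'$ and round. The choice $n'=|G|$ gives the true census.

*Case 2: no critical pair is dense.*

For some $t\in\{r,r+2D,\dots,r+2D(j-1)\}$, some $t$-colour class $X$ splits into at most $\beta$ classes of $(t+2D)$-colours. Otherwise there would be more than $\beta^j\ge n$ classes after $r+2Dj$ rounds. We can find such an $X$ in the lists. Let its parts be $X_1,\dots,X_{\beta'}$.

For each $r$-colour $c$, let $\omega_i(c)\ge0$ be the value of $\tau_X1_c$ on $X_i$. For $\boldsymbol y\in\mathbb Q^{\beta'}$, put
$$h_{\boldsymbol y}(c)=\sum_i\omega_i(c)\,y_i.$$
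By (3.A), we have $h_{\boldsymbol y^*}=g$ for $y_i^*=|X_i|$. In particular, $h_{\boldsymbol y}$ is positive whenever $\boldsymbol y$ is.

Try all vectors $\bar{\boldsymbol y}$ whose entries are powers of $1+\epsilon$ in $[1,n]$. There are $(\beta\log n)^{O(\beta)}$ of them. For each, search for an integer vector $\boldsymbol y\ge\bar{\boldsymbol y}$ such that $h_{\boldsymbol y}$ is integral, has total at most $n$, satisfies (C1) and (C2), and obeys
$$\Lambda_{h_{\boldsymbol y}}(S,T)\le h_{\bar{\boldsymbol y}}(S)\,h_{\bar{\boldsymbol y}}(T)\quad\text{for all critical pairs.} \tag{3.B}$$
Since $h_{\bar{\boldsymbol y}}\le h_{\boldsymbol y}$, every solution also satisfies (C3).

For one of the choices we have $\bar{\boldsymbol y}\le\boldsymbol y^*\le(1+\epsilon)\bar{\boldsymbol y}$. Then $\boldsymbol y^*$ is a solution, because
$$\Lambda_g(S,T)\le(1-2\epsilon)|S||T|\le\frac{|S||T|}{(1+\epsilon)^2}\le h_{\bar{\boldsymbol y}}(S)\,h_{\bar{\boldsymbol y}}(T).$$

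Integrality of $h_{\boldsymbol y}$ and (C2) define a full-rank sublattice of $\mathbb Z^{\beta'}$. A basis can be computed in polynomial time using the Hermite normal form. All other conditions are linear, so in this basis the search is an integer linear program with at most $\beta$ variables. Kannan's algorithm [12] solves such a program in time $\beta^{O(\beta)}$ times a polynomial in its length. ∎

## 4 Graph Neural Networks

We use the definitions of [8]. The initial state of a vertex is the Boolean vector of its labels. A 2-GNN layer replaces the state $f(v)$ by
$$\mathsf{comb}\Big(f(v),\mathsf{agg}\,\{\!\{\mathsf{msg}(f(v),f(w))\mid w\in N(v)\}\!\}\Big).$$
In a 1-GNN layer, $\mathsf{msg}$ receives only $f(w)$. The aggregation is coordinatewise SUM, MEAN or MAX. The functions $\mathsf{msg}$ and $\mathsf{comb}$ are feedforward networks with rational weights and relu or identity activations. The *size* of a GNN is the bit length of its description. It computes a query if its output is at least $3/4$ on selected vertices and at most $1/4$ on the others.

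**Lemma 4.1.** *On a graph of order $n$, the output at $v$ of a 2-GNN of size $s$ with $L$ layers can be computed from the $L$-view of $v$ in time polynomial in $n$ and $s$.*

*Proof.* The state after $t$ layers depends only on the $t$-colour. Compute it for each listed $t$-colour, for $t=0,\dots,L$. All values have absolute value $2^{(ns)^{O(1)}}$. Their denominators divide $(n!)^L$ times the product of the denominators of all parameters. Hence exact arithmetic takes polynomial time. ∎

The converse uses hashing modulo small primes, the device with which Grohe and Rosenbluth [8] remove targeted messages from formulas.

**Lemma 4.2.** *Let $L\ge1$. Suppose that a Boolean circuit of size $s$ decides a query on graphs of order $n$ from the $L$-view. Then a 1-GNN with SUM aggregation, $L$ layers and size $(nLs)^{O(1)}$ computes the query on these graphs.*

*Proof.* Relu networks simulate Boolean circuits with polynomial overhead. They also convert an integer $y\in\{0,\dots,n\}$ into unary, since $\operatorname{relu}(y-i+1)-\operatorname{relu}(y-i)$ indicates whether $y\ge i$.

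Let the state after $t$ layers be the $t$-view, padded to $B=(nL)^{O(1)}$ bits and read as an integer $x<2^B$. For each of the first $Bn^2$ primes $p$ and each residue $a$ modulo $p$, the message contains a block of $B+1$ bits. If $x\equiv a\pmod p$, the block is a $1$ followed by the bits of $x$. Otherwise it is zero.

After summation, the first entry of a block counts its contributors. They all have the same state if and only if each other entry equals zero or this count. The product of the differences between distinct states is less than $2^{Bn^2}$, so one of the primes divides none of them. For that prime every block passes the test. From any prime for which every block passes, the recipient reads off the multiset of its neighbours' views.

The combination function then computes the next view. In the last layer it also applies the circuit. ∎

Together, the two lemmas cover the case of polynomial size and unbounded depth left open in [8], without increasing the number of layers.

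**Corollary 4.3.** *A query computed by polynomial-size 2-GNNs with $L(n)$ layers is computed by polynomial-size 1-GNNs with $L(n)$ layers.*

We now replace 2-GNNs by arbitrary circuits.

**Theorem 4.4.** *Let $\mathcal Q$ be $r$-local, and suppose that it has a circuit of size $s$ on graphs of order $n\ge3$. For every $j\ge1$, it is computed on these graphs by a 1-GNN with SUM aggregation, $42r^2j$ layers and size $(nrjs)^{O(1)}\,2^{n^{2/j}}$.*

*Proof.* Given the view of $v$, construct a model of $\chi_r(v)$ of order $n$ by Theorem 3.1. Find a vertex of this colour in it and evaluate the circuit there. By locality, the answer is correct for $v$. Converting this algorithm into a circuit and applying Lemma 4.2 gives size $(nrjs)^{O(1)}(\beta\log n)^{O(\beta)}$.

If $\beta\le\sqrt{\log n}$, the last factor is polynomial in $n$. Otherwise it is $2^{O(\beta\log\beta)}=O(2^{\beta^2/4})$, and $\beta^2/4\le n^{2/j}$. ∎

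The choices $j=\lfloor L/(42r^2)\rfloor$ and $j=\lceil2\log n/\log\log n\rceil$ give Theorem 1.1(1).

*Remark 4.5.* In three situations, an $r$-local query with polynomial-size circuits has polynomial-size GNNs with at most $r+1$ layers.

1. If $\mathrm P=\mathrm{NP}$, a model of order $n$ can be found from the $r$-view in polynomial time.
2. If the network has *global readout*, that is, a sum over all vertices, then the messages of Lemma 4.2 deliver the true census, and Lemma 3.4 applies.
3. If the $r$-colour determines the answer even across different orders, we can pad the model of Lemma 3.2 to order $(r+1)n$ and use the circuit for that order.

So a hard query must exploit the fact that a non-uniform GNN knows $n$.

## 5 Separation

We use graphs with two labels $P_1,P_2$. We first show that four rounds of colour refinement can force the class sizes to solve a given linear system. We then show that many further rounds need not reveal the solution.

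### 5.1 Linear Systems as Graphs

Let $E\in\mathbb Z^{p\times m}$ and $\sigma\in\{0,1\}^m$, and put $E_{0i}=0$ for all $i$. For a vertex $v$ in a graph $G$ of order $n$, let $X$ be the set of vertices with label $P_1$ in the component of $v$. Let $Y$ be the rest of that component. We say that $(G,v)$ *encodes* $(E,\sigma)$ if the following hold for some positive integers $\Delta,\Theta$.

- (E1) All vertices within distance $3$ of $v$ have degree at least $n/2$.
- (E2) Grouping the vertices of $X$ by their number of neighbours in $X$, in increasing order, gives nonempty classes $X_1,\dots,X_m$. Grouping $Y$ by the number of neighbours in $Y$ gives nonempty classes $Y_0,\dots,Y_p$.
- (E3) Every vertex of $Y_\rho$ has exactly $\Delta$ neighbours in $X$ and exactly $\Delta$ neighbours in each $Y_{\rho'}$ with $\rho'\ne\rho$.
- (E4) Every vertex of $X_i$ has exactly $\Delta+\Theta E_{\rho i}$ neighbours in $Y_\rho$. It has label $P_2$ if and only if $\sigma_i=1$.

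**Lemma 5.1.** *Whether $(G,v)$ encodes $(E,\sigma)$ depends only on $n$ and $\chi_4(v)$. If it does, then $\boldsymbol x=(|X_1|,\dots,|X_m|)$ satisfies $E\boldsymbol x=\boldsymbol 0$.*

*Proof.* Condition (E1) is determined by $n$ and $\chi_4(v)$. It implies that no vertex has distance exactly $3$ from $v$, since the two closed neighbourhoods would be disjoint and each larger than $n/2$. Thus $\chi_4(v)$ determines the set of $2$-colours in the component. The classes in (E2) are unions of $1$-colour classes of the component, and (E2)–(E4) depend only on this set.

Counting the edges between $Y_0$ and each of $X,Y_1,\dots,Y_p$ shows that all these sets have the same size. Counting the edges between $X$ and $Y_\rho$ gives $\sum_ix_i(\Delta+\Theta E_{\rho i})=\Delta|Y_\rho|=\Delta\sum_ix_i$. ∎

### 5.2 Hiding a Solution

For $R\ge2$ and $1\le p\le m$, define
$$\kappa=600R,\quad\lambda=\kappa m+1,\quad N=\lambda^{R+1},\quad M=\big(6m\kappa(\kappa+1)\lambda\big)^{4R},\quad n=(p+2)M. \tag{5.A}$$

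**Theorem 5.2.** *There is an algorithm that receives $R$, a string $\sigma\in\{0,1\}^m$ and a matrix $E\in\mathbb Z^{p\times m}$ with entries of absolute value at most $2N$, runs in time polynomial in $n$, and has the following property. If there is a vector $\boldsymbol z\in\mathbb Z^m$ with*
$$\sum_iz_i=0,\qquad\|\boldsymbol z\|_\infty\le m^2,\qquad E(N\boldsymbol 1+\boldsymbol z)=\boldsymbol 0, \tag{5.B}$$
*then the output is the $(R-1)$-view of a pair $(G,v)$ of order $n$ that encodes $(E,\sigma)$.*

The algorithm is not given $\boldsymbol z$. In the proof, class sizes depend on $\boldsymbol z$, but degrees do not. Each class is split into subclasses whose sizes carry an amplified copy of $\boldsymbol z$. This copy compensates for the imbalance in the edge counts that $\boldsymbol z$ causes one level higher.

*Proof.* **Classes and their sizes.** Let $\Omega_0=\{X,Y_0,\dots,Y_p\}$ and $\Omega_t=\Omega_0\times[m]^t$. We write elements as words, and the class $a\in\Omega_{t-1}$ will be the union of the classes $ai\in\Omega_t$. Define a stochastic matrix on $[m]$ by
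$$\pi(i,l)=\begin{cases}(\kappa+1)/\lambda&\text{if }i=l,\\ \kappa/\lambda&\text{otherwise.}\end{cases}$$
Extend the notation by $\pi(a,l)=1/m$ for $a\in\Omega_0$, and $\pi(a,l)=\pi(i,l)$ if $a$ ends in $i\in[m]$. Set $\mu(a)=1$ on $\Omega_0$ and $\mu(al)=\mu(a)\pi(a,l)$.

Let $\delta_t=\lambda^{t-1}/N$. Since $\sum_lz_l=0$, we have
$$\sum_l\pi(i,l)(1+\delta_{t+1}z_l)=1+\delta_tz_i. \tag{5.C}$$
Give each class in $\Omega_0$ size $M$. For $1\le t\le R$, give the class $ai\in\Omega_t$ size
$$M\mu(ai)(1+\delta_tz_i).$$
By (5.C) and $\sum_lz_l=0$, each size is the sum of the sizes of the subclasses. Also $|\delta_tz_i|\le m^2/\lambda^2\le0.01$.

**Degrees.** We define functions $W_t:\Omega_t\times\Omega_{t-1}\to\mathbb Q$, independent of $\boldsymbol z$. A vertex of $c\in\Omega_t$ is to have
$$d_t(c,b)=M\mu(b)W_t(c,b)$$
neighbours in $b\in\Omega_{t-1}$. Start with $W_1=\frac23+\frac w{\kappa N}$, where
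$$w(Xi,X)=i,\qquad w(Xi,Y_\rho)=E_{\rho i},\qquad w(Y_\rho i,Y_\rho)=\rho,$$
and $w=0$ otherwise. For $a,b\in\Omega_{t-1}$ and $i,j,l\in[m]$, put
$$W_{t+1}(ail,bj)=W_t(ai,b)+\frac{\pi(j,l)}{\pi(i,l)}W_t(bj,a)-\sum_{j'}\pi(b,j')\frac{\pi(j',l)}{\pi(i,l)}W_t(bj',a). \tag{5.D}$$
The last two terms cancel when we average over $j$ with weights $\pi(b,j)$. Thus the degrees at successive levels are consistent:
$$\sum_jd_{t+1}(ail,bj)=d_t(ai,b). \tag{5.E}$$

The total number of edge ends that $a$ requests towards $b$, for $a,b\in\Omega_{t-1}$, is $M^2\mu(a)\mu(b)B_t(a,b)$, where
$$B_t(a,b)=\sum_i\pi(a,i)(1+\delta_tz_i)W_t(ai,b).$$

*Claim 1.* $B_t$ is symmetric for $1\le t\le R$.

*Proof.* By (5.B),
$$B_1(X,Y_\rho)=\frac23+\frac1{m\kappa N^2}\sum_iE_{\rho i}(N+z_i)=\frac23.$$
All other off-diagonal entries of $B_1$ are also $2/3$. For the inductive step, multiply (5.D) by $\pi(i,l)(1+\delta_{t+1}z_l)$, sum over $l$, and apply (5.C) to each term. This gives
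$$B_{t+1}(ai,bj)=(1+\delta_tz_i)W_t(ai,b)+(1+\delta_tz_j)W_t(bj,a)-B_t(b,a),$$
which is symmetric if $B_t$ is. ⌟

*Claim 2.* $|W_t-2/3|\le6t/\kappa\le0.01$ for $1\le t\le R$.

*Proof.* We show simultaneously that changing the last letter of the first argument changes $W_t$ by at most $4/\kappa$. Both assertions hold for $t=1$, since $|w|\le2N$.

The quotients in (5.D) are within $1/\kappa$ of $1$, and inductively $0\le W_t\le1$. Hence $W_{t+1}(ail,bj)$ is within $2/\kappa$ of
$$W_t(ai,b)+\Big(W_t(bj,a)-\sum_{j'}\pi(b,j')W_t(bj',a)\Big).$$
This expression does not depend on $l$, and the bracket has absolute value at most $4/\kappa$. Both assertions follow for $t+1$. ⌟

**The graph.** The denominators of $\mu$ divide $m\lambda^R$, and those of $\delta_t$ divide $N$. By (5.D), those of $W_t$ divide $3\kappa N(m\kappa(\kappa+1)\lambda)^{R-1}$. Our choice of $M$ makes all class sizes integers larger than $10$ and all $d_t$ even integers.

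Take vertex classes of the stated sizes. For each unordered pair $a,b\in\Omega_{R-1}$, allowing $a=b$, apply Lemma 2.2 with the degrees $d_R$. The degree sums agree by Claim 1 and are even. By Claim 2 and $|\delta_tz_i|\le0.01$, each degree lies between $0.6$ and $0.7$ times the size of the opposite class. Let $G$ be the union of these realisations. By (5.E), it has the degrees $d_t$ at every level.

Give $X$ the label $P_1$, and give $Xi$ the label $P_2$ when $\sigma_i=1$. The graph has order $n$ and minimum degree greater than $n/2$, so it is connected. By the definition of $W_1$, it encodes $(E,\sigma)$ at every vertex, with $X_i=Xi$, $\Delta=2M/3$ and $\Theta=M/(\kappa N)$.

**The algorithm.** Labels are constant on the classes of $\Omega_1$. Inductively, for $t<R$, the $t$-colour is constant on each class of $\Omega_{t+1}$ and can be computed from $\sigma$ and $d_2,\dots,d_{t+1}$. The algorithm computes these numbers and outputs the $(R-1)$-view of a vertex in the class $X1\cdots1$. None of this uses $\boldsymbol z$. Since $|\Omega_R|\le n$, it takes time polynomial in $n$. ∎

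### 5.3 The Query

We need a linear system for which *every* small positive solution allows us to answer the same hard question. The gadget trapdoors of Micciancio and Peikert [14] provide one.

An *instance* $I$ consists of $k\ge4$, a prime $q<2^k$, a positive integer $N<2^k$, a matrix $A\in\mathbb Z_q^{k\times\ell}$ and a vector $\boldsymbol b\in\mathbb Z_q^\ell$, where $\ell=3k^2$. Residues are represented in $\{0,\dots,q-1\}$. Put
$$m=4k^4+3,\qquad p=k^4+1.$$
Let $\sigma_I\in\{0,1\}^m$ list $q,N,A,\boldsymbol b$ with $k$ bits per number, padded with zeros. This string determines $I$.

We describe a homogeneous system $E_I\boldsymbol x=\boldsymbol 0$ by giving names to the differences $x_2-x_1,\dots,x_m-x_1$, in a fixed order. The first difference is $u$, and the first equation is
$$x_1=Nu.$$
For $i\in[k]$ and $0\le j<k$, reserve $\ell$ differences for a vector $\boldsymbol t_{ij}$. We want to enforce
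$$A\boldsymbol t_{ij}\equiv2^ju\,\boldsymbol e_i\pmod q, \tag{5.F}$$
where $\boldsymbol e_i$ is the $i$th unit vector.

These are $k^3$ congruences. With a new difference $y$, each takes the form $\langle\boldsymbol a,\boldsymbol t_{ij}\rangle-gu-qy=0$, where $\boldsymbol a$ is a row of $A$ and $0\le g<q$. Expand $\boldsymbol a,g,q$ in binary to write the left side as $\sum_{\nu<k}2^\nu F_\nu$, where the linear forms $F_\nu$ have coefficients in $\{-1,0,1\}$. Introduce new differences $c_1,\dots,c_{k-1}$ as carries, put $c_0=c_k=0$, and include the equations
$$F_\nu+c_\nu=2c_{\nu+1}\qquad(0\le\nu<k).$$
Their sum with weights $2^\nu$ is the original equation.

This uses $1+3k^4+k^4=m-2$ differences, leaving the last one unconstrained. There are $p$ equations. If $N\ge\ell+5$, all entries of $E_I$ have absolute value at most $2N$.

Let $|a|_q$ be the distance from $a$ to the nearest multiple of $q$. For a vector, let $\|\cdot\|_q$ be the maximum of these distances. For a graph $G$ of order $n$, define $v\in\mathcal Q^*(G)$ if $(G,v)$ encodes $(E_I,\sigma_I)$ for an instance $I$ with $N\le n<q\le n^3$, and
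$$\|\boldsymbol b-A^\top\boldsymbol s\|_q<\frac q{8\ell n}\quad\text{for some }\boldsymbol s\in\mathbb Z_q^k. \tag{5.G}$$

**Lemma 5.3.** *The query $\mathcal Q^*$ is $4$-local. It is expressible in $\mathsf{FO^2{+}C}$ and hence lies in uniform $\mathsf{TC}^0$.*

*Proof.* Locality follows from Lemma 5.1, because (5.G) depends only on $I$ and $n$.

Suppose that $(G,v)$ encodes $(E_I,\sigma_I)$ with $N\le n<q\le n^3$. By Lemma 5.1, the class sizes give a solution of (5.F) with $\|\boldsymbol t_{ij}\|_\infty<n$. Since $x_1=Nu$ is positive, we have $0<u<q$.

If $\boldsymbol s$ satisfies (5.G), then
$$\big|\langle\boldsymbol t_{ij},\boldsymbol b\rangle-2^ju\,s_i\big|_q<q/8\qquad(0\le j<k). \tag{5.H}$$
For each $i$, at most one residue $s_i$ satisfies (5.H). Indeed, two different residues would give a nonzero residue $a$ with $|2^ja|_q<q/4$ for all $j<k$. Each doubling would then double this distance, so $2^{k-1}<q/4$, contrary to $q<2^k$.

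Thus (5.G) can be decided by trying all $q\le n^3$ residues for each coordinate separately and checking the resulting vector, if there is one. This is a uniform $\mathsf{TC}^0$ computation on $\sigma_I$ and the class sizes. So are reading $I$ and computing $E_I$, since iterated addition, multiplication and division are in uniform $\mathsf{TC}^0$ [11].

It remains to obtain the input of this computation in the logic. Condition (E1) is modal. When it holds, the component of $v$ is exactly the set of vertices of degree at least $n/2$. Membership in $X_i$ and $Y_\rho$, with number variables $i,\rho$, is then definable with two vertex variables: count the distinct smaller degree values that occur. The same holds for the class sizes, the string $\sigma$, and the sets of neighbour counts and labels occurring in each class, which decide (E2)–(E4). These are relations on numbers. A uniform $\mathsf{TC}^0$ computation on such relations is expressible using number variables alone [2]. ∎

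### 5.4 The Lower Bounds

**Lemma 5.4.** *There is a constant $C$ such that, for all large $k$ and all $1\le L\le\sqrt k$, there are an integer $n\in[k^L,k^{CL}]$ and a prime $q\in[n^2,2n^2]$ with the following property. Suppose that a 2-GNN of size $s$ with at most $L$ layers computes $\mathcal Q^*$ on graphs of order $n$. Then a circuit of size $(ns)^C$ distinguishes the LWE distribution with parameters $k,q$ from the uniform distribution with advantage $1-o(1)$.*

*Proof.* Take $m,p$ as in Section 5.3, put $R=L+1$, and define $N,n$ by (5.A). Then $k^L\le n\le k^{O(L)}$. Choose a prime $q\in[n^2,2n^2]$. For large $k$ we have $\ell+5\le N\le n<q\le n^3$, $q<2^k$ and $n>8\ell k$.

On input $(A,\boldsymbol b)$, form the instance $I$ and run the algorithm of Theorem 5.2 on $R,\sigma_I,E_I$. Evaluate the GNN on its output using Lemma 4.1, and accept if the value exceeds $1/2$. We cut off the computation at the polynomial time bound that holds for valid views.

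Call $A$ *good* if each congruence $A\boldsymbol t\equiv2^j\boldsymbol e_i$ has a solution in $\{0,1\}^\ell$. Any two distinct nonzero Boolean vectors are linearly independent over $\mathbb Z_q$. For uniform $A$, their images are therefore uniform and pairwise independent. By Chebyshev's inequality, a given target is missed with probability at most $q^k/(2^\ell-1)$. There are $k^2$ targets, so $A$ is good with probability $1-o(1)$.

For good $A$, choose these solutions as the $\boldsymbol t_{ij}$ and put $u=1$. Each quotient $y$ lies in $[0,\ell]$, so $|F_\nu|\le\ell+1$. The carries $c_\nu=2^{-\nu}\sum_{\nu'<\nu}2^{\nu'}F_{\nu'}$ are integers because the full sum vanishes, and $|c_\nu|\le\ell+1$. Put $z_1=0$, let $z_2,\dots,z_{m-1}$ be these values of the differences, and choose $z_m$ to make the sum zero. Then $\boldsymbol z$ satisfies (5.B).

By Theorem 5.2, for good $A$ the distinguisher evaluates the GNN on a view from a graph of order $n$ that encodes $(E_I,\sigma_I)$. It therefore accepts exactly when (5.G) holds.

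Since $q/(8\ell n)>k$, condition (5.G) holds with probability $1-o(1)$ under the LWE distribution. For uniform $\boldsymbol b$ and a fixed $\boldsymbol s$, each coordinate meets the bound with probability at most $1/2$. So (5.G) then holds with probability at most $q^k2^{-\ell}=o(1)$. ∎

**Theorem 5.5.** *Let a family of 2-GNNs of size $s(n)$ with $L(n)$ layers compute $\mathcal Q^*$.*

1. *Under the LWE assumption, if $L(n)$ is bounded, then $s(n)$ is not polynomially bounded.*
2. *Under the subexponential LWE assumption, there is a constant $\gamma>0$, independent of the family, with the following properties. If $L(n)\le L$ for a constant $L$, then $s(n)>2^{n^{\gamma/L}}$ infinitely often. If $s(n)$ is polynomially bounded, then $L(n)>\gamma\log n/\log\log n$ infinitely often.*

*Proof.* For a constant $L$, the numbers $n,q$ in Lemma 5.4 are polynomial in $k$. A polynomial-size family would thus break LWE, which proves (1).

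For (2), put $\gamma=\varepsilon/(2C)$. Suppose that $L(n)\le L$ and $s(n)\le2^{n^{\gamma/L}}$ for all large $n$. For the order $n$ in Lemma 5.4, we get $s(n)\le2^{k^{\varepsilon/2}}$. The distinguisher then has size at most $2^{k^\varepsilon}$ for large $k$, contrary to the assumption.

Finally, suppose that $s(n)$ is polynomially bounded and $L(n)\le\gamma\log n/\log\log n$ for all large $n$. Apply Lemma 5.4 with $L=\lfloor k^{\varepsilon/2}\rfloor$. For large $k$,
$$\log n\le CL\log k,\qquad\log\log n\ge\log(L\log k)\ge\tfrac\varepsilon2\log k.$$
Hence $L(n)\le L$, so the lemma applies to the network for order $n$. Both $q$ and the size of the distinguisher are $2^{O(k^{\varepsilon/2}\log k)}\le2^{k^\varepsilon}$, again a contradiction. ∎

*Proof of Theorem 1.2.* By Lemma 5.3, $\mathcal Q^*$ is expressible in $\mathsf{FO^2{+}C}$. On each order it is a finite union of $4$-colours, and each $4$-colour is defined by an $\mathsf{MC}$-formula of quantifier rank $4$. Every query expressible in $\mathsf{GFO{+}C}_{\rm nu}$ is computed by a polynomial-size bounded-depth family of 2-GNNs [7]. Theorem 5.5(1) excludes this for $\mathcal Q^*$. ∎

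## 6 Conclusions

Colour refinement describes how many layers a GNN needs when its size is unrestricted. Under subexponential LWE, a polynomial bound on size can raise this number from four to $\Theta(\log n/\log\log n)$, even for a query in $\mathsf{TC}^0$. Unconditionally, it never raises a constant further than that for a query with polynomial-size circuits. Targeted messages do not reduce this cost, whereas one global readout removes it.

The lower bound uses the architecture only through Lemma 4.1. It therefore holds for all message, aggregation and combination functions that can be evaluated on views in polynomial time.

Several questions remain. We do not know whether the factor $r^2$ in Theorem 4.4 can be replaced by $O(r)$. Our upper bound uses deep combination functions, and it is open whether constant depth per layer suffices for queries in $\mathsf{TC}^0$. It would also be interesting to find a query of independent graph-theoretic interest with the same trade-off.

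## References

[1] A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

[2] D. A. M. Barrington, N. Immerman and H. Straubing. On uniformity within NC¹. *J. Comput. Syst. Sci.* 41, 1990.

[3] C. Bordenave and S. Coste. Graphs with prescribed local neighborhoods of their universal coverings. *J. Combin. Theory B* 138, 2019.

[4] D. Dereniowski, A. Kosowski and D. Pająk. Distinguishing views in symmetric networks: a tight lower bound. arXiv:1407.2511.

[5] P. Erdős and T. Gallai. Graphs with prescribed degrees of vertices (in Hungarian). *Mat. Lapok* 11, 1960.

[6] D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7, 1957.

[7] M. Grohe. The descriptive complexity of graph neural networks. *TheoretiCS* 3, 2024.

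[8] M. Grohe and E. Rosenbluth. Are targeted messages more effective? *LICS*, 2024.

[9] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[10] J. M. Hendrickx. Views in a graph: to which depth must equality be checked? *IEEE Trans. Parallel Distrib. Syst.* 25, 2014.

[11] W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.

[12] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.

[13] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[14] D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.

[15] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

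[16] M. Otto. *Bounded Variable Logics and Counting.* Springer, 1997.

[17] C. Peikert. A decade of lattice cryptography. *Found. Trends Theor. Comput. Sci.* 10, 2016.

[18] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

[19] E. Rosenbluth and M. Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv:2505.00291.

[20] S. Tani. Compression of view on anonymous networks: folded view. *IEEE Trans. Parallel Distrib. Syst.* 23, 2012.

[21] A. Tripathi and S. Vijay. A note on a theorem of Erdős & Gallai. *Discrete Math.* 265, 2003.

[22] G. Viglietta. History trees and their applications. arXiv:2404.02673.

[23] K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Details omitted from Section 2

*Proof of Lemma 2.1.* In a realisation, $d(S)$ counts the adjacent pairs in $S\times U'$. At most $d(U'\setminus T)$ of them end outside $T$. This proves the last assertion and the necessity of (2.A). The conditions on the sums are clearly necessary.

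For disjoint $U,U'$ with equal degree sums, the Gale–Ryser theorem [6] says that a realisation exists if (2.A) holds for all subsets $S,T$. A violation persists if we first replace $S$ by $\{u\in U\mid d(u)>|T|\}$ and then replace $T$ by $\{u\in U'\mid d(u)>|S|\}$. So threshold sets suffice. A maximum flow gives the realisation.

For $U=U'$, sort the degrees as $d_1\ge d_2\ge\cdots$. By the Erdős–Gallai theorem [5], a sequence with even sum has a realisation if
$$\sum_{i\le k}d_i\le k(k-1)+\sum_{i>k}\min\{d_i,k\}$$
for all $k$. By Tripathi and Vijay [21], it suffices to check $k=|U|$ and those $k$ with $d_k>d_{k+1}$. For such $k$, both $S=[k]$ and $T=S\cup\{i\mid d_i\ge k\}$ are threshold sets, and the inequality is (2.A). The Havel–Hakimi algorithm constructs the realisation. ∎

*Proof of Lemma 2.2.* We check (2.A). Put $s=|S|/|U|$ and $t=|T|/|U'|$. Since $d(S)-d(U'\setminus T)=d(T)-d(U\setminus S)$, we may assume $s\le t$. After division by $|U||U'|$, the left side of (2.A) is at most $0.7s-0.6(1-t)+0.1s$. It therefore suffices to show
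$$st-0.8s+0.6(1-t)\ge0.$$
This expression is affine in $s$. It is nonnegative at $s=0$ and equals $(t-0.7)^2+0.11$ at $s=t$. ∎
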